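\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\En}{\mathrm{H}}
\DeclareMathOperator{\capa}{Cap}

\begin{document}

\title{Private Information Retrieval from Reed--Solomon Coded Data: Bounds for Arbitrary Collusion Patterns and Asymptotic Capacity for Exchange Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private Information Retrieval (PIR) lets a user fetch a file from a group of servers while hiding which file it is. We study files stored with a generalised Reed--Solomon code of dimension $k$, on servers that collude according to an arbitrary pattern. We achieve the asymptotic capacity of \emph{replicated} storage for the pattern in which any $k-1$ further servers may join each colluding set. As the number of files grows, this rate is optimal among all one-round schemes, linear or not, provided that every server outside a maximal colluding set can replace some member of that set. For all other patterns, the distance of the rate from $1$ is within a factor $2$ of optimal. For the same codes, we determine the best asymptotic rate that the hypothesis of the theorem of Tajeddine et al.\ can guarantee. In one of three parameter ranges it exceeds theirs.
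\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR), introduced by Chor \emph{et al.}~\cite{chor}, asks how to download one of $m$ files from $n$ servers without disclosing its index. The rate of a scheme is the file size divided by the total download. We study rates that can be achieved for every $m$, and call their supremum the asymptotic capacity.

{\em Replication-based PIR:} Sun and Jafar found the capacity without collusion~\cite{SJ1} and when any $t$ servers collude~\cite{SJ2}. Yao, Liu and Kang~\cite{YLK} solved the problem for every collusion pattern $\T$. For a family $\B$ of subsets of $[n]$, put
\begin{equation}\label{eq:sigma}
\sigma(\B)=\min_{p}\max_{B\in\B}\sum_{j\in B}p_j ,
\end{equation}
where $p$ ranges over the probability vectors on $[n]$. This is a linear program, and the asymptotic capacity in~\cite{YLK} is $1-\sigma(\T)$.

{\em Coding-based PIR:} For an $[n,k]$ maximum distance separable (MDS) code and no collusion, the asymptotic capacity is $1-k/n$~\cite{BU}. For generalised Reed--Solomon (GRS) codes, the star product scheme~\cite{FGHK} withstands any $t$ servers at rate $1-(k+t-1)/n$. Capacity results for this threshold model within restricted classes of linear schemes appear in~\cite{HFLH,SZ}.

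{\em Collusion patterns:} Tajeddine \emph{et al.}~\cite{TGKFHE} considered coded data with an arbitrary pattern. Suppose that a set $I$ of at least $k$ servers meets no colluding set of size larger than $t$. Their main result~\cite[Thm.~2]{TGKFHE}, which is built on the GRS scheme of~\cite{FGHK}, gives the rate
\begin{equation}\label{eq:old}
\min\left\{\frac{|I|}{|I|+k+t-1},\ \frac{n-k-t+1}{n}\right\}.
\end{equation}
Zhang and Ge~\cite[Thm.~5]{ZG} use $b$ sets of $k$ servers such that each colluding set meets at most $\Delta<b$ of them. Their scheme works for any MDS code, and its rate decreases to $1-\Delta/b$ as $m$ grows. Particular patterns have been treated for two files~\cite{SJ3,STXZ}. We know of no counterpart of the formula of~\cite{YLK} for $k\geq2$.

{\em Contributions:} Let the storage code be GRS. Write $\T^{+u}$ for the pattern of all sets $T\cup K$ with $T\in\T$ and $|K|\le u$.
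\begin{itemize}
\item We construct a layered scheme (Theorem~\ref{thm:layers}) that has \eqref{eq:old} as a special case. For every pattern, it also achieves
\begin{equation}\label{eq:new}
1-\sigma\big(\T^{+(k-1)}\big).
\end{equation}
\item The rate \eqref{eq:new} is the asymptotic capacity of every \emph{exchange pattern} (Theorem~\ref{thm:exchange}). These include all loopless matroids, and $\T^{+1}$ for every pattern $\T$. On one family of exchange patterns, \eqref{eq:new} tends to $1$, while \eqref{eq:old} and the asymptotic rate of~\cite{ZG} tend to $0$ (Example~\ref{ex:gap}).
\item For every pattern, \eqref{eq:new} gives the distance of the asymptotic capacity from $1$ within a factor $2$ (Theorem~\ref{thm:two}).
\item We find the optimal replacement for \eqref{eq:old} under the same hypothesis on the pattern. It is strictly larger when $|I|<\min\{k+t-1,\,n-k-t+1\}$ (Theorem~\ref{thm:sharp}).
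\item No formula in $k$ and $\T$ alone is exact for all patterns, because the asymptotic capacity can depend on the evaluation points (Theorem~\ref{thm:pure} and Example~\ref{ex:points}).
\end{itemize}

Several ingredients come from earlier work. Weighting the servers by a linear program is due to~\cite{YLK}. Decoding along Cauchy vectors comes from cross subspace alignment~\cite{JSJ,JJ}, and cyclic striping from~\cite{TE,FGHK}. The new step in the construction is to pool, in a single decoder, layers of servers that have no collusion threshold of their own. The upper bound combines the privacy and conditioning arguments of~\cite{SJ1,BU} with the common information of linear subspaces, as used in~\cite{HRSV}.

\section{Preliminary Definitions}

Let $\F$ be a finite field, and let $C$ be an $[n,k]$ MDS code whose generator matrix has columns $g_1,\dots,g_n\in\F^k$. The files $x^1,\dots,x^m$ are independent and uniform in $\F^{s\times k}$. Their rows are called \emph{stripes}, and a scheme may choose $s$. Server $j$ stores $y_j=(x^1g_j,\dots,x^mg_j)$.

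If $C$ is GRS, each server can divide by its column multiplier. We then view a stripe as a polynomial of degree less than $k$, of which server $j$ stores the value at $\alpha_j$. Here $\alpha_1,\dots,\alpha_n\in\F$ are distinct.

A \emph{collusion pattern} $\T$ is a family of subsets of $[n]$ that contains all singletons and is closed under taking subsets. We write $S^c=[n]\setminus S$, $p(S)=\sum_{j\in S}p_j$ and $u^+=\max\{u,0\}$. The coordinatewise product of vectors is denoted by $\star$.

\begin{definition}
A \emph{PIR scheme} specifies, for each $i\in[m]$, a random query $q^i=(q^i_1,\dots,q^i_n)$ that is independent of the files. Each $q^i_j$ describes an arbitrary function, and server $j$ responds with $r^i_j=q^i_j(y_j)$. The file $x^i$ must be determined by $(q^i,r^i)$. The scheme is \emph{$\T$-secure} if, for each $T\in\T$, the distribution of $q^i_T=(q^i_j)_{j\in T}$ does not depend on $i$.
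\end{definition}

We take entropies to base $|\F|$. In a $\T$-secure scheme, the normalised download
\[
d_j=\En(r^i_j\mid q^i_j)/(ks)
\]
does not depend on $i$, and the \emph{rate} is $R=1/d([n])$. Counting transmitted symbols instead of entropy can only lower the rate. We count symbols in all our constructions, so the results hold under either convention.

The \emph{asymptotic capacity} is $\capa(\T)=\inf_m\sup R$, where the supremum is over the $\T$-secure schemes for $m$ files stored with $C$.

\section{A Generic Linear Scheme}

We first reduce the design of schemes to linear algebra.

\begin{definition}
A \emph{decoder} is a tuple of linear maps $U_j:\F^{n_j}\to\F^{s\times k}$, $j\in[n]$. Its \emph{cost} is $\sum_jn_j/(ks)$. A set $S\subseteq[n]$ is a \emph{recovery set} if there are matrices $E_j\in\F^{n_j\times s}$, with $E_j=0$ for $j\notin S$, such that
\begin{equation}\label{eq:recover}
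\sum_{j=1}^nU_j(E_jxg_j)=x\qquad\text{for all }x\in\F^{s\times k}.
\end{equation}
\end{definition}

Supersets of recovery sets are recovery sets. A stripe over an extension of $\F$ of degree $e$ amounts to $e$ stripes over $\F$, and it is stored in the same way because $g_j\in\F^k$. We may therefore enlarge the field when constructing decoders.

The next statement is a vector form of the privacy criterion in~\cite[Prop.~1]{TGKFHE}.

\begin{proposition}\label{prop:generic}
Suppose that a decoder of cost $c$ has $T^c$ as a recovery set for every $T\in\T$. Then for every $m$ there is a $\T$-secure scheme of rate $1/c$.
\end{proposition}
\begin{IEEEproof}
The tuples $(E_1,\dots,E_n)$ that satisfy \eqref{eq:recover} form a coset $\mathcal E$ of the linear space $\mathcal D$ of tuples for which the left side of \eqref{eq:recover} vanishes identically. To retrieve $x^i$, draw $E^i$ uniformly from $\mathcal E$ and $E^\ell$ uniformly from $\mathcal D$ for $\ell\ne i$, all independently. Server $j$ receives $(E^1_j,\dots,E^m_j)$ and returns the $n_j$ symbols $r_j=\sum_\ell E^\ell_jx^\ell g_j$. Then $\sum_jU_j(r_j)=x^i$.

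For $T\in\T$, some element of $\mathcal E$ vanishes on $T$. Hence the uniform distributions on $\mathcal E$ and on $\mathcal D$ have the same projection to $T$, which proves security.
\end{IEEEproof}

Decoders can be combined as in Stinson's decomposition construction for secret sharing~\cite{stinson}.

\begin{proposition}\label{prop:mix}
Consider $b$ decoders of costs $c_1,\dots,c_b$. If for each $T\in\T$ the set $T^c$ is a recovery set for at least $\lambda\ge1$ of them, then $\capa(\T)\ge\lambda/(c_1+\dots+c_b)$.
\end{proposition}
\begin{IEEEproof}
After repeating the decoders and extending the field, we may assume that they have the same $s$ and that $|\F|\ge b$. Call them $U^1,\dots,U^b$. Choose $v_1,\dots,v_b\in\F^\lambda$, any $\lambda$ of which are independent. View a file of $\lambda s$ stripes as an element of $\F^{s\times k}\otimes\F^\lambda$, and put
\[
U_j(z_1,\dots,z_b)=\sum_\gamma U^\gamma_j(z_\gamma)\otimes v_\gamma .
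\]
This decoder has cost $\sum_\gamma c_\gamma/\lambda$.

Given $T$, let $\Gamma$ index $\lambda$ decoders for which $T^c$ is a recovery set, and write $x=\sum_{\gamma\in\Gamma}x_\gamma\otimes v_\gamma$. Each $x_\gamma g_j$ is a linear function of $xg_j$. Apply \eqref{eq:recover} to $x_\gamma$ for $\gamma\in\Gamma$, and take $z_\gamma=0$ otherwise. This shows that $T^c$ is a recovery set for $U$.
\end{IEEEproof}

Any $k$ servers form a recovery set for some decoder of cost $1$. So Proposition~\ref{prop:mix} contains the asymptotic rate $1-\Delta/b$ of~\cite{ZG}, and allows such decoders to be mixed with those of the next section.

\section{Solving Partial Collusion Using Layers}

A small case shows how the rate will be computed.

\begin{example}\label{ex:seven}
Let $C$ be a $[7,2]$ GRS code, $P=\{1,2,3,4\}$ and $Q=\{5,6,7\}$. A maximal colluding set consists either of two servers of $P$, or of one server of $P$ and two of $Q$. Every server lies in a colluding set of size $3$, so \eqref{eq:old} gives $3/7$.

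Take two \emph{layers}, $F_1=[7]$ and $F_2=P$, of total size $11$. Against a colluding set $T$, credit a layer $F$ with $(|F\setminus T|-k+1)^+$ symbols. The credits are $4+1$ for the first kind of maximal set and $3+2$ for the second. The following theorem, with $I=[7]$, shows that only the total credit matters, so the rate $5/11>3/7$ is achievable.
\end{example}

\begin{theorem}\label{thm:layers}
Let $C$ be GRS. Let $I,F_1,\dots,F_h\subseteq[n]$, with repetitions allowed, and let $L$ be a positive integer such that
\begin{equation}\label{eq:condI}
\sum_{a:\,|F_a\cap I|\ge k}|F_a\cap I|\ \ge\ L .
\end{equation}
Then there is a decoder of cost $\sum_a|F_a|/L$ whose recovery sets include $I$ and every set $S$ with
\begin{equation}\label{eq:condS}
\sum_{a=1}^h\big(|F_a\cap S|-k+1\big)^+\ \ge\ L .
\end{equation}
In particular, if $S=T^c$ satisfies \eqref{eq:condS} for every $T\in\T$ that meets $I$, then $\capa(\T)\ge L/\sum_a|F_a|$.
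\end{theorem}
\begin{IEEEproof}
Let $W\ge L$ be the left side of \eqref{eq:condI}, and put $s=WL$ and $M=ks$. Replace every layer by $kW$ copies. From now on $a$ indexes the longer list, so that \eqref{eq:condS} reads
\begin{equation}\label{eq:condM}
\sum_a\big(|F_a\cap S|-k+1\big)^+\ge M .
\end{equation}
For each original layer $F$ with $|F\cap I|\ge k$, select $L$ disjoint \emph{batches} of $k$ of its copies. For such a batch $\gamma$, let $\gamma_1,\dots,\gamma_k$ be the indices of its members, and let $X_\gamma=F\cap I$. Then $\sum_\gamma|X_\gamma|=s$.

\emph{Step 1: Combining the responses.} Extend $\F$ so that it contains distinct elements $\beta_1,\dots,\beta_M$ different from all the $\alpha_j$. For a rational function $\phi(z)$, write $\phi(\beta)=(\phi(\beta_1),\dots,\phi(\beta_M))$. Put
\[
c_j=\Big(\frac1{\beta_\ell-\alpha_j}\Big)_{\ell\in[M]},\qquad N_X(z)=\prod_{j\in X}(z-\alpha_j).
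\]
Attach to each layer a vector $f_a\in\F^M$, to be chosen later. Server $j$ returns one symbol $r_{a,j}$ for each $a$ with $j\in F_a$, and the user forms
\begin{equation}\label{eq:sum}
\sum_a\sum_{j\in F_a}r_{a,j}\,f_a\star c_j\ \in\F^M .
\end{equation}

Let $x_1,\dots,x_s$ be the stripes of a file $x$. If $|X|\ge k$ and $\pi$ is a polynomial of degree at most $|X|-k$, then $\deg(\pi x_b)<|X|$. Partial fractions give
\begin{equation}\label{eq:pf}
\sum_{j\in X}\frac{\pi(\alpha_j)}{N_X'(\alpha_j)}\,x_b(\alpha_j)\,c_j=\frac{\pi}{N_X}(\beta)\star x_b(\beta).
\end{equation}
For $S\subseteq[n]$, let $P(S)\subseteq\F^M$ be the span of the vectors $f_a\star(\pi/N_X)(\beta)$, taken over all $a$, all $X\subseteq F_a\cap S$ with $|X|\ge k$, and all $\pi$ of degree at most $|X|-k$.

Suppose that $e_1,\dots,e_s\in P(S)$. By \eqref{eq:pf} and linearity, the servers in $S$ can return linear functions of their symbols of $x$, and the others zero, in such a way that \eqref{eq:sum} equals
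\[
\Psi(x)=\sum_{b=1}^se_b\star x_b(\beta).
\]
We will choose the $f_a$ and $e_b$ so that $\Psi:\F^{s\times k}\to\F^M$ is bijective and the $e_b$ lie in $P(S)$ for all the required sets $S$.

\emph{Step 2: Sets that satisfy \eqref{eq:condM}.} Fix such a set $S$. Partition $[M]$ into possibly empty sets $J_a$ with $|J_a|\le(|F_a\cap S|-k+1)^+$. Suppose that $f_a$ is the indicator vector of $J_a$. Taking $X=F_a\cap S$ and interpolating $\pi$, we see that $P(S)$ contains every vector supported on $J_a$. Hence $P(S)=\F^M$ for this choice.

Now regard the entries of the $f_a$ as variables, and form the matrix of the spanning vectors of $P(S)$ in which $\pi$ is a monomial. By the above, one of its $M\times M$ minors is a nonzero polynomial $\delta_S$. We have $P(S)=\F^M$ whenever $\delta_S\ne0$.

\emph{Step 3: The set $I$.} Index the $s$ stripes by the pairs $(\gamma,v)$ with $v\in X_\gamma$. Order $X_\gamma$ cyclically, and let $B_{\gamma,v}$ consist of the $k$ consecutive elements starting at $v$. Define
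\[
\tilde f_{\gamma,v}=\sum_{u=1}^k\alpha_v^{u-1}f_{\gamma_u},\qquad
e_{\gamma,v}=\tilde f_{\gamma,v}\star\frac1{N_{B_{\gamma,v}}}(\beta).
\]
Since $B_{\gamma,v}\subseteq F_{\gamma_u}\cap I$, we have $e_{\gamma,v}\in P(I)$.

Let $j\in B_{\gamma,v}$. Set the stripe $(\gamma,v)$ equal to $N_{B_{\gamma,v}\setminus\{j\}}$ and all other stripes to zero. This shows that the image of $\Psi$ contains $\tilde f_{\gamma,v}\star c_j$. Each $j\in X_\gamma$ lies in $B_{\gamma,v}$ for exactly $k$ values of $v$, and the corresponding Vandermonde matrix $(\alpha_v^{u-1})$ is invertible. So the image contains $f_{\gamma_u}\star c_j$ for all $\gamma$, all $u\in[k]$ and all $j\in X_\gamma$.

As $k\sum_\gamma|X_\gamma|=M$, we can take the $f_{\gamma_u}$ to be the indicator vectors of a partition of $[M]$ into parts of sizes $|X_\gamma|$. The vectors $f_{\gamma_u}\star c_j$ then form a block diagonal matrix of square Cauchy blocks, which is invertible. Therefore $\det\Psi$ is a nonzero polynomial in the entries of the $f_a$.

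\emph{Step 4: Conclusion.} Over a large enough extension field, choose the $f_a$ so that $\det\Psi\cdot\prod_S\delta_S\ne0$, where $S$ ranges over the sets in Step~2. The $e_{\gamma,v}$ then lie in $P(I)$, and in $P(S)=\F^M$ for each such $S$. The decoder applies $\Psi^{-1}$ to \eqref{eq:sum}, and by Step~1 it has the stated recovery sets. It downloads $kW$ times the total size of the original layers and returns $kWL$ symbols, which gives the stated cost.

Finally, if $T$ misses $I$ then $T^c\supseteq I$. So the last assertion follows from Proposition~\ref{prop:generic}.
\end{IEEEproof}

For a general pattern, we take as layers the level sets of an optimal solution of \eqref{eq:sigma}.

\begin{corollary}\label{cor:lp}
If $C$ is GRS, then $\capa(\T)\ge1-\sigma(\T^{+(k-1)})$ for every collusion pattern $\T$.
\end{corollary}
\begin{IEEEproof}
Write $\sigma=\sigma(\T^{+(k-1)})$, and assume $\sigma<1$, as otherwise there is nothing to prove. Scale a rational optimal $p$ to an integer vector $\omega$. Then $L=(1-\sigma)\,\omega([n])$ is a positive integer. Let $I=[n]$ and $F_a=\{j:\omega_j\ge a\}$ for $1\le a\le\max_j\omega_j$.

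Let $T\in\T$. Since $\sigma<1$, at least $k$ servers lie outside $T$. Let $K$ consist of the $k-1$ heaviest of them. Each set $F_a\setminus T$ either contains $K$ or is contained in $K$, so
\begin{align*}
\sum_a\big(|F_a\setminus T|-k+1\big)^+&=\sum_a|F_a\setminus(T\cup K)|\\
&=\omega([n])-\omega(T\cup K)\ \ge\ L .
\end{align*}
This is \eqref{eq:condS}, and for $I=[n]$ it implies \eqref{eq:condI}. Since $\sum_a|F_a|=\omega([n])$, the rate is $1-\sigma$.
\end{IEEEproof}

\section{An Upper Bound for Arbitrary Patterns}

We now bound how much of the requested file can be learned from the responses of a set $B$ of servers. In this section $C$ need not be GRS. For $X\subseteq[n]$, let $V_X\subseteq\F^k$ be the span of the $g_j$ with $j\in X$.

\begin{definition}
For $B\subseteq[n]$, put
\[
\Lambda(B)=\bigcap_{T\in\T}V_{B\setminus T}.
\]
We call $B$ \emph{blind} if $\Lambda(B)=0$, and write $\B$ for the family of blind sets.
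\end{definition}

Colluding sets are blind, and so are subsets of blind sets. A blind set remains blind when the pattern is enlarged.

\begin{theorem}\label{thm:converse}
Every $\T$-secure scheme of rate $R$ for $m$ files satisfies
\begin{equation}\label{eq:converse}
d(B^c)\ \ge\ 1-\frac{\dim\Lambda(B)}k-\frac k{mR}
\end{equation}
for all $B\subseteq[n]$. Consequently $R\le1-\sigma(\B)+k/m$, and $\capa(\T)\le1-\sigma(\B)$.
\end{theorem}
\begin{IEEEproof}
Fix $B$. For a subspace $V\subseteq\F^k$, let $x^iV$ denote the collection $(x^iv)_{v\in V}$, which has entropy $s\dim V$. Define
\[
\varphi_i(V)=\MI(x^i;r^i_B\mid x^iV,q^i)\ \ge0 .
\]
Expanding the mutual information gives
\begin{align*}
\varphi_i(V)={}&s(k-\dim V)-\En(x^i\mid r^i_B,q^i)\\
&+\En(x^iV\mid r^i_B,q^i).
\end{align*}
The last term is submodular in $V$. Indeed, $x^i(V+V')$ is equivalent to the pair $(x^iV,x^iV')$, and $x^i(V\cap V')$ is a function of either member of this pair. Dimension is modular, so $\varphi_i$ is submodular. Since $\varphi_i(V+V')\ge0$, we obtain
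\begin{equation}\label{eq:subadd}
\varphi_i(V\cap V')\le\varphi_i(V)+\varphi_i(V').
\end{equation}

Next let $T\in\T$ and $X=B\setminus T$. The stored data $y_X$ is equivalent to $x^iV_X$ together with data independent of $(x^i,q^i)$. Hence
\begin{align*}
\varphi_i(V_X)&\le\MI(x^i;r^i_B,y_X\mid x^iV_X,q^i)\\
&=\MI(x^i;r^i_B\mid y_X,q^i)\\
&\le\MI(x^i;r^i_T\mid y_X,q^i)\\
&=\MI(x^i;r^1_T\mid y_X,q^1_T).
\end{align*}
The third line holds because $B\subseteq X\cup T$ and $r^i_X$ is a function of $(y_X,q^i)$. For the last line, recall that the queries are independent of the files. Thus, for a fixed value of the query, the mutual information in the third line depends only on the components in $T$, and $q^i_T$ has the same distribution as $q^1_T$.

The files are encoded separately, so they remain independent given $(y_X,q^1_T)$. Summing over $i$ yields
\begin{equation}\label{eq:sumi}
\sum_{i=1}^m\varphi_i(V_X)\le\MI(x^1,\dots,x^m;r^1_T\mid y_X,q^1_T)\le\frac{ks}R .
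\end{equation}

The space $\Lambda(B)$ has codimension at most $k$, so it is the intersection of at most $k$ of the spaces $V_{B\setminus T}$. By \eqref{eq:subadd} and \eqref{eq:sumi}, some index $i$ satisfies $\varphi_i(\Lambda(B))\le k^2s/(mR)$. For this $i$,
\begin{align*}
ks=\MI(x^i;r^i\mid q^i)&\le\MI(x^i;r^i_B\mid q^i)+ks\,d(B^c)\\
&\le s\dim\Lambda(B)+\varphi_i(\Lambda(B))+ks\,d(B^c).
\end{align*}
This proves \eqref{eq:converse}. Finally, $p=Rd$ is a probability vector, and \eqref{eq:converse} gives $p(B)\le1-R+k/m$ for every blind $B$. Hence $\sigma(\B)\le1-R+k/m$.
\end{IEEEproof}

\section{Capacity under Partial Collusion}

Corollary~\ref{cor:lp} and Theorem~\ref{thm:converse} meet when all members of $\T^{+(k-1)}$ are blind. A simple combinatorial condition guarantees this.

\begin{definition}
A collusion pattern $\T$ is an \emph{exchange pattern} if, for every maximal $T\in\T$ and every $j\notin T$, there is some $j'\in T$ with $(T\setminus\{j'\})\cup\{j\}\in\T$.
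\end{definition}

\begin{example}
The following are exchange patterns.
\begin{itemize}
\item The pattern $\mathcal S^{+1}$, for any pattern $\mathcal S$. Each of its maximal sets has an element whose removal leaves a member of $\mathcal S$. Thus every pattern becomes an exchange pattern once one further arbitrary server may join each colluding set.
\item The independent sets of a loopless matroid. Take $j'\neq j$ in the circuit contained in $T\cup\{j\}$. This includes the case where any $t$ servers collude.
\item Any pattern in which the servers have types, collusion depends only on the number of servers of each type, and every maximal set contains all types.
\item Any union of exchange patterns.
\end{itemize}
\end{example}

\begin{lemma}\label{lem:blind}
If $\T$ is an exchange pattern, then every member of $\T^{+(k-1)}$ is blind.
\end{lemma}
\begin{IEEEproof}
It suffices to treat $B=T\cup K$ with $T$ maximal, $K\cap T=\emptyset$ and $|K|\le k-1$. We have $\Lambda(B)\subseteq V_K$. For $j\in K$, the exchange property provides $j'\in T$ such that $\Lambda(B)\subseteq V_{(K\setminus\{j\})\cup\{j'\}}$. The set $K\cup\{j'\}$ indexes at most $k$ columns, and these are independent because $C$ is MDS. Intersecting the two spaces therefore gives $\Lambda(B)\subseteq V_{K\setminus\{j\}}$. This holds for every $j\in K$, so $\Lambda(B)=0$.
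\end{IEEEproof}

\begin{theorem}\label{thm:exchange}
Let $C$ be an $[n,k]$ GRS code and let $\T$ be an exchange pattern. Then
\[
\capa(\T)=1-\sigma\big(\T^{+(k-1)}\big).
\]
For $m$ files, no $\T$-secure scheme exceeds this rate by more than $k/m$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:blind} gives $\sigma(\B)\ge\sigma(\T^{+(k-1)})$. Now apply Corollary~\ref{cor:lp} and Theorem~\ref{thm:converse}.
\end{IEEEproof}

The pattern of Example~\ref{ex:seven} is an exchange pattern, since all pairs collude and every maximal triple meets both $P$ and $Q$. There $\T^{+1}$ contains all triples in $P$, and all sets with two servers from each of $P$ and $Q$. If $p(P)=u$, averaging over these sets shows that one of them has weight at least
\[
\max\left\{\frac{3u}4,\ \frac u2+\frac{2(1-u)}3\right\}\ge\frac6{11}.
\]
So $5/11$ is the asymptotic capacity in that example. The gain over the earlier rates can be much larger.

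\begin{example}\label{ex:gap}
Let $\rho\ge4$ be an integer, $k=\rho^2$, and let $C$ be GRS. Take classes $P_1,\dots,P_\rho$ of servers with $|P_u|=k^u$, and give each server of $P_u$ the weight $\omega_j=k^{-u}$. Let $\mathcal S=\{T:\omega(T)\le2\}$ and $\T=\mathcal S^{+1}$. Members of $\T^{+(k-1)}$ have weight at most $3$, and $\omega([n])=\rho$. So the rate \eqref{eq:new} is at least $1-3/\rho$.

In contrast, \eqref{eq:old} is at most $2/\rho^2$, even if we first restrict to an arbitrary subset $F$ of the servers. To see this, assume $F\notin\mathcal S$, since otherwise \eqref{eq:old} gives no positive rate. Let $S$ be a member of $\mathcal S$ of largest size inside $F$. Every server of $F$ lies in a colluding subset of $F$ of size $|S|+1$. Hence $t>|S|$, and the rate is at most $1-|S|/|F|$. Let $u$ be the largest index with $\omega(F\cap(P_u\cup\dots\cup P_\rho))>2$. Then $S'=F\cap(P_{u+1}\cup\dots\cup P_\rho)$ has weight in $(1,2]$. So $|S|\ge|S'|>k^{u+1}$, while $|F\setminus S'|\le2k^u$. The rate is therefore at most $2/k$.

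The asymptotic rate of~\cite{ZG} is at most $e^{-2\rho}$. Indeed, choose uniformly and independently a fraction $2/\rho$ of each class. The union is a colluding set, and it misses a given set of $k$ servers with probability at most $(1-2/\rho)^k\le e^{-2\rho}$. Hence $1-\Delta/b\le e^{-2\rho}$.
\end{example}

Without the exchange property, the same linear program still approximates the capacity.

\begin{theorem}\label{thm:two}
Let $C$ be an $[n,k]$ GRS code. For every collusion pattern $\T$,
\[
\tfrac12\,\sigma\big(\T^{+(k-1)}\big)\ \le\ 1-\capa(\T)\ \le\ \sigma\big(\T^{+(k-1)}\big).
\]
The factor $\frac12$ cannot be replaced by a larger absolute constant.
\end{theorem}
\begin{IEEEproof}
The right inequality is Corollary~\ref{cor:lp}. Lemma~\ref{lem:blind}, applied to the pattern of singletons, shows that all sets of size at most $k$ are blind. So each member of $\T^{+(k-1)}$ is a union of two blind sets, and $\sigma(\T^{+(k-1)})\le2\sigma(\B)$. Theorem~\ref{thm:converse} gives the left inequality.

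Now let the maximal colluding sets partition $[n]$ into $b\ge2$ groups of size $k$. Proposition~\ref{prop:mix} gives $1-\capa(\T)\le1/b$. By symmetry and convexity, the uniform vector is optimal in \eqref{eq:sigma}, so $\sigma(\T^{+(k-1)})=(2k-1)/(bk)$. Letting $k$ grow proves the last claim.
\end{IEEEproof}

\section{Patterns with Large Colluding Sets}

We turn to two families of patterns that need not have the exchange property. The first is the setting of \eqref{eq:old}, where arbitrary collusion is allowed outside $I$. Here we use the freedom to choose $I$ in Theorem~\ref{thm:layers}.

\begin{theorem}\label{thm:sharp}
Let $C$ be GRS, $t\ge1$ and $w=k+t-1<n$. Let $I\subseteq[n]$ have size $\nu\ge k$, and suppose that every $T\in\T$ that meets $I$ has size at most $t$. Then
\[
\capa(\T)\ge
\begin{cases}
\dfrac{n-w}{n}&\text{if }\nu\ge n-w,\\[2mm]
\dfrac{\nu}{\nu+w}&\text{if }w\le\nu<n-w,\\[2mm]
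\dfrac{n-w}{2n-\nu-w}&\text{if }\nu<\min\{w,n-w\}.
\end{cases}
\]
Equality holds for the largest such pattern, which consists of all sets of size at most $t$ and all subsets of $I^c$. The bound equals \eqref{eq:old} in the first two cases and is strictly larger in the third.
\end{theorem}
\begin{IEEEproof}
We apply Theorem~\ref{thm:layers}. For a colluding set $T$ that meets $I$, and $S=T^c$, a layer $F$ contributes at least $(|F|-w)^+$ to \eqref{eq:condS}. In the three cases we take, respectively:
\begin{itemize}
\item the single layer $[n]$, with $L=n-w$;
\item a single layer of size $\nu+w$ that contains $I$, with $L=\nu$;
\item $\nu$ copies of $[n]$ and $n-w-\nu$ copies of $I$, with $L=\nu(n-w)$.
\end{itemize}
Conditions \eqref{eq:condI} and \eqref{eq:condS} hold in each case. In the third, the layers have total size $\nu(2n-\nu-w)$. This proves the lower bound.

For the largest pattern, $I^c$ is blind. By Lemma~\ref{lem:blind}, applied to the sets of size at most $t$, every $w$-set is blind too. Put $R=1-\sigma(\B)$, so that $\capa(\T)\le R$, and let $p$ attain $\sigma(\B)$. Then $p(I)\ge R$, and $p(B)\le1-R$ for every $w$-set $B$.

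Averaging over all $w$-sets gives $R\le(n-w)/n$. If $\nu\ge w$, averaging over the $w$-subsets of $I$ gives $wR/\nu\le1-R$. If $\nu<w$, averaging $p(B^c)\ge R$ over the $w$-sets that contain $I$ gives
\[
R\le\frac{n-w}{n-\nu}\,p(I^c)\le\frac{n-w}{n-\nu}\,(1-R).
\]
Solving for $R$ gives the three stated values.

Finally, \eqref{eq:old} equals $(n-w)/n$ in the first case and $\nu/(\nu+w)$ in the other two. In the third case,
\[
(n-w)(\nu+w)-\nu(2n-\nu-w)=(w-\nu)(n-w-\nu)>0,
\]
so the improvement is strict.
\end{IEEEproof}

\begin{example}
For $n=10$, $k=\nu=2$ and $t=3$, the rate rises from $1/3$ to $3/7$. For fixed $k$, $t$ and $\nu<w$, the new rate tends to $1/2$ as $n$ grows, whereas \eqref{eq:old} stays at $\nu/(\nu+w)$.
\end{example}

In the second family, every maximal colluding set has size $n-k$. For the complement $S$ of such a set, let $(\eta_{S,j})_{j\in S}$ be the basis of row vectors dual to $(g_j)_{j\in S}$. Let $Z_j$ be the span of the $\eta_{S,j}$, over all such $S$ that contain $j$.

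\begin{theorem}\label{thm:pure}
Let $C$ be any $[n,k]$ MDS code, and suppose that every maximal set of $\T$ has size $n-k$. Then
\[
\capa(\T)=\frac{k}{\sum_{j=1}^n\dim Z_j}.
\]
\end{theorem}
\begin{IEEEproof}
Take $s=1$, and let $U_j$ be an isomorphism from $\F^{\dim Z_j}$ onto $Z_j$. The identity $x=\sum_{j\in S}(xg_j)\eta_{S,j}$ shows that each $S$ above is a recovery set. So Proposition~\ref{prop:generic} gives the stated rate.

Conversely, $V_{S\setminus\{j\}}$ is the kernel of $\eta_{S,j}$ if $j\in S$, and is $\F^k$ otherwise. Hence $\Lambda([n]\setminus\{j\})$ is the annihilator of $Z_j$, and \eqref{eq:converse} gives $d_j\ge\dim Z_j/k-k/(mR)$. Summing over $j$, we get $R\le(1+nk/m)\,k/\sum_j\dim Z_j$. Now let $m$ grow.
\end{IEEEproof}

\begin{example}\label{ex:points}
Let $C$ be a $[7,3]$ Reed--Solomon code over $\F_7$, and let the maximal colluding sets be the complements of
\[
\{1,2,7\},\quad\{3,4,7\},\quad\{5,6,7\},\quad\{1,3,5\}.
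\]
As a polynomial, $\eta_{S,j}$ is a nonzero multiple of $N_{S\setminus\{j\}}$. So $Z_1,Z_3,Z_5$ have dimension $2$, and $Z_2,Z_4,Z_6$ have dimension $1$.

For $\alpha=(1,-1,2,-2,3,-3,0)$, the space $Z_7$ is spanned by $z^2-1$, $z^2-4$ and $z^2-2$. It has dimension $2$, so $\capa(\T)=3/11$.

For $\alpha=(1,-1,2,-3,3,-2,0)$, it is spanned by $z^2-1$, $z^2+z+1$ and $z^2-z+1$. It has dimension $3$, so $\capa(\T)=1/4$.

Hence an exact formula in $k$ and $\T$, such as that of Theorem~\ref{thm:exchange}, needs some hypothesis on the pattern.
\end{example}

\section{Conclusion}

For GRS storage of dimension $k$, coding costs no more asymptotic rate than letting $k-1$ further servers join each colluding set of a replicated system. For exchange patterns it costs exactly that much. The same construction and upper bound give the optimal form of the rate of~\cite{TGKFHE} for GRS codes.

We have not determined the asymptotic capacity of every pattern. In general we obtain its distance from $1$ only within a factor $2$, and Example~\ref{ex:points} shows that a complete answer must involve the code itself. We also leave open the exact capacity for a fixed number of files, where schemes such as those of~\cite{ZG,SJ3,STXZ} can exceed the asymptotic rates.

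\begin{thebibliography}{99}

\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

\bibitem{SJ1} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{SJ2} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{YLK} X.~Yao, N.~Liu, and W.~Kang, ``The capacity of private information retrieval under arbitrary collusion patterns for replicated databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:2001.03843.

\bibitem{BU} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{FGHK} R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti, and D.~Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, 2017; arXiv:1611.02062.

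\bibitem{HFLH} L.~Holzbaur, R.~Freij-Hollanti, J.~Li, and C.~Hollanti, ``Towards the capacity of private information retrieval from coded and colluding servers,'' arXiv:1903.12552.

\bibitem{SZ} R.~Sun and Y.~Zhang, ``The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers,'' arXiv:2610.37412.

\bibitem{TGKFHE} R.~Tajeddine, O.~W. Gnilke, D.~Karpuk, R.~Freij-Hollanti, C.~Hollanti, and S.~El~Rouayheb, ``Private information retrieval schemes for coded data with arbitrary collusion patterns,'' in \emph{Proc. IEEE ISIT}, 2017; arXiv:1701.07636.

\bibitem{ZG} Y.~Zhang and G.~Ge, ``Private information retrieval from MDS coded databases with colluding servers under several variant models,'' arXiv:1705.03186.

\bibitem{SJ3} H.~Sun and S.~A. Jafar, ``Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.,'' arXiv:1701.07807.

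\bibitem{STXZ} R.~Sun, R.~Tao, J.~Xu, and Y.~Zhang, ``A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond,'' arXiv:2603.10769.

\bibitem{JSJ} Z.~Jia, H.~Sun, and S.~A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' arXiv:1808.07457.

\bibitem{JJ} Z.~Jia and S.~A. Jafar, ``$X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers,'' arXiv:1908.10854.

\bibitem{TE} R.~Tajeddine and S.~El~Rouayheb, ``Private information retrieval from MDS coded data in distributed storage systems,'' in \emph{Proc. IEEE ISIT}, 2016.

\bibitem{HRSV} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~60, 2000.

\bibitem{stinson} D.~R. Stinson, ``Decomposition constructions for secret-sharing schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

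\end{thebibliography}

\end{document}
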